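# Globally Optimal Linear Control Under Multiplicative and Internal Noise via Completion of the Gain Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of sensorimotor control combine a linear filter and a linear controller with multiplicative and internal noise. Moreno-Bote, Damiani and Grytskyy recently proposed a coordinate-descent algorithm for the finite-horizon problem and stated that it always converges to a critical point. We show that this can fail, because the filter gains may escape to infinity. We then complete the space of gains by adding its infinite-gain limits, which are themselves linear controllers. Suppose that the control penalties and the additive sensory and internal noise covariances are positive definite, and that a rank condition weaker than observability holds. On the completed space, a safeguarded form of the algorithm converges monotonically to a critical point from every initialization. With an added dynamic-programming pass, it converges to a global minimizer. If the system is also observable, with positive definite state penalties and process noise, then relative error $\varepsilon$ is reached, for fixed dimensions, in time polynomial in the horizon, in $1/\varepsilon$, and in a bound on the conditioning and the optimal cost. When the dimensions grow, approximation within any constant factor is NP-hard.

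## 1 Introduction

Stochastic optimal control is a standard normative model of movement. Realistic versions include noise that grows with the motor command and with the sensed state, as well as noise in the agent's own computations [1]. With linear dynamics, quadratic costs, and a linear filter and controller, this is the Linear-Quadratic-Multiplicative-Internal (LQMI) problem. Its control and filter gains must be optimized together, and the cost is not convex in them.

**Limitations of Existing Solutions** Todorov's iteration [1] can be suboptimal under internal noise, as shown by Damiani et al. [2], who used gradient descent instead. The strongest guarantee we know of is Theorem 1 of Moreno-Bote, Damiani and Grytskyy [3]. It states that their Lagrangian Constrained Optimization (LCO) algorithm converges from any initial gains to a critical point of no greater cost. Their argument proves that the costs converge, but not that the gains do. The general theory of block coordinate descent [4] does not fill this gap, since it assumes a finite accumulation point and uniformly strongly convex block problems.

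Results on neighboring problems do not supply a global guarantee either. Full-order LQG control has no spurious local minima [5], but there the noise is additive and the controller dynamics are free. Observer-based controllers can have suboptimal critical points even without noise [6]. Coupled Riccati methods [7] treat multiplicative noise without internal noise.

**Contributions** Under the assumptions of Sec. 2, we prove the following.

- Under Assumption A, the cost attains its infimum on an explicit completion of the gain space. A safeguarded LCO converges there to a critical point, with a rate. With an added global pass, it converges to a *global minimizer* (Theorem 1).
- Under the stronger Assumption B, and for fixed dimensions, polynomially bounded gains suffice for near-optimality and can be found in polynomial time (Theorem 2).
- Some change to the guarantee of [3] is unavoidable. There may be no critical pair of gains as good as the initial pair, and LCO can diverge even when an optimal pair exists (Sec. 4).
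- The restriction to fixed dimensions cannot be dropped unless P = NP (Theorem 3).

Several ingredients are classical. The completion uses Luenberger's observer equation [8], and a related compactification in observer theory appears in [9]. The descent analysis follows the Łojasiewicz method [10, 11]. The global pass trims the states of a dynamic program, as in [12] and, for covariance matrices, [13]. The main new steps are the compactness of the completed sublevel sets and the polynomial bound on near-optimal gains.

Sec. 2 states the problem, Sec. 3 derives the algorithm and its guarantees, and Sec. 4 gives the counterexamples.

## 2 The LQMI Problem: Formulation and Assumptions

The state $x_t\in\mathbb R^m$, observation $y_t\in\mathbb R^k$, estimate $z_t\in\mathbb R^m$ and control $u_t\in\mathbb R^p$ obey

$$x_{t+1}=Ax_t+Bu_t+\xi_t+\sum_i\alpha_t^iC_iu_t,\qquad y_t=Hx_t+\omega_t+\sum_i\rho_t^iD_ix_t,\tag{1}$$

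$$z_{t+1}=Az_t+Bu_t+K_t(y_t-Hz_t)+\eta_t,\qquad u_t=L_tz_t.\tag{2}$$

The noise vectors have mean zero and are independent of each other, across time, and of $(x_0,z_0)$. The covariances of $\xi_t,\omega_t,\eta_t$ are $\Sigma_\xi,\Sigma_\omega,\Sigma_\eta$, and those of $\alpha_t,\rho_t$ are identities. The pair $(x_0,z_0)$ has an arbitrary finite second-moment matrix $S_0$. Since only second moments matter, we may assume at most $mp$ matrices $C_i$ and $km$ matrices $D_i$.

For $T\ge2$ and $Q_t,R_t\succeq0$, the cost and its optimal value are

$$C(L,K)=\sum_{t=0}^{T}\mathbb E[x_t^\top Q_tx_t]+\sum_{t=0}^{T-1}\mathbb E[u_t^\top R_tu_t],\qquad C_*=\inf_{L,K}C(L,K).\tag{3}$$

A control at time $T$ can only add cost, so we omit it. The variables are then $L_0,\dots,L_{T-1}$ and $K_0,\dots,K_{T-2}$. Global optimality always refers to the value $C_*$.

The cost is a convex quadratic in each single gain. A *control pass* of LCO minimizes it over $L_0,L_1,\dots$ in turn, and a *filter pass* does the same for $K_0,K_1,\dots$. Each pass takes $O(T)$ matrix operations [3]. If a minimizer is not unique, any one may be taken.

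**Assumption A.** $R_t\succ0$ for $t<T$, $\Sigma_\omega\succ0$, $\Sigma_\eta\succ0$, and $\ker A\cap\ker H=\{0\}$.

The last condition holds whenever $A$ is invertible or $(A,H)$ is observable.

**Assumption B.** Assumption A holds, $Q_t\succ0$ for $t\ge1$, $\Sigma_\xi\succ0$, and the observability Gramian $\mathcal O=\sum_{i=0}^{m-1}(HA^i)^\top HA^i$ is invertible.

Both experiments in the main text of [3] satisfy Assumption B at nonzero internal noise. Neither assumption limits the size of the multiplicative noise.

Under Assumption B, $\kappa\ge\max(2,m,k,p)$ denotes a common upper bound on:

- the operator norms of $A,B,H,Q_t,R_t,\Sigma_\xi,\Sigma_\omega,\Sigma_\eta,S_0$, and the sums $\sum_i\|C_i\|$ and $\sum_i\|D_i\|$;
- the norms of the inverses of $Q_t$ ($t\ge1$), $R_t,\Sigma_\xi,\Sigma_\omega,\Sigma_\eta,\mathcal O$, and of the pseudoinverse of $\mathbb E[z_0z_0^\top]$;
- the optimal cost $C_*$.

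The algorithm does not need to know $\kappa$. Constants hidden in exponents are absolute.

## 3 Solving the LQMI Problem via Completion of the Gain Space

Amplifying $z_t$ and weakening its readout suppresses internal noise, so the sublevel sets of the cost need not be bounded. We therefore make the scale of the internal state a variable.

### 3.1 Generalized Controllers and Existence of an Optimum

A *generalized controller* has an internal state $v_t\in\mathbb R^m$ with $v_0=z_0$ and

$$v_{t+1}=F_tv_t+G_ty_t+P_{t+1}(Bu_t+\eta_t),\qquad u_t=N_tv_t,\tag{4}$$

where

$$P_0=I,\qquad F_tP_t+G_tH=P_{t+1}A\quad(0\le t\le T-2).\tag{5}$$

Its cost, defined by Eq. 3, is a polynomial in its matrices. Eq. 2 is the case $P_t=I$, $F_t=A-K_tH$, $G_t=K_t$, $N_t=L_t$.

An invertible change of coordinates $v_t\mapsto M_tv_t$ with $M_0=I$ acts by

$$(F_t,G_t,P_{t+1},N_t)\mapsto(M_{t+1}F_tM_t^{-1},\ M_{t+1}G_t,\ M_{t+1}P_{t+1},\ N_tM_t^{-1}).$$

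It preserves Eq. 5 and the trajectories $(x_t,u_t)$. Call a controller *ordinary* if every $P_t$ is invertible. Taking $M_t=P_t^{-1}$ shows that it is then equivalent to the gains

$$L_t=N_tP_t,\qquad K_t=P_{t+1}^{-1}G_t.\tag{6}$$

**The Completed Space** Write $W_t=[F_t\ \ G_t\ \ P_{t+1}]$. Let $\mathcal E$ be the Euclidean space of tuples $\theta=(W_0,\dots,W_{T-2},N_0,\dots,N_{T-1})$ in which $N_0$ vanishes on $\ker\mathbb E[z_0z_0^\top]$. The part of $N_0$ excluded here never affects $u_0$. Define the closed set

$$\mathcal M=\{\theta\in\mathcal E:\ \text{Eq. 5 holds and }W_tW_t^\top=I\text{ for all }t\}.$$

Every ordinary controller can be *normalized* to an equivalent point of $\mathcal M$. To do so, drop the irrelevant part of $N_0$, and for $t=0,1,\dots$ choose $M_{t+1}$ to orthonormalize the rows of $W_t$ by Gram–Schmidt.

Eq. 5 reads $W_tY(P_t)=0$, where $Y(P)$ stacks $P$, $H$ and $-A$ vertically. By Assumption A, $Y(P)$ has rank $m$ for every $P$. Hence the orthogonal projector $\Pi(P)=I-Y(Y^\top Y)^{-1}Y^\top$ is analytic in $P$.

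Define a map $\pi$ as follows. For $t=0,1,\dots$, replace $W_t$ by the Gram–Schmidt orthonormalization of $W_t\Pi(P_t)$, using the already updated $P_t$. Leave the $N_t$ unchanged. This map is defined and analytic on an open set $\mathcal U\subset\mathcal E$ containing $\mathcal M$. It takes values in $\mathcal M$ and fixes $\mathcal M$ pointwise. Put $f=C\circ\pi$.

We call $\theta\in\mathcal M$ *critical* if $\nabla f(\theta)=0$. Equivalently, $C$ has zero derivative at $\theta$ along every smooth curve in $\mathcal M$. At an ordinary point, this implies $\nabla_{L,K}C=0$. Indeed, any smooth curve through its gains lifts to a smooth curve through $\theta$, by applying the fixed change $M_t=P_t$ and then normalizing.

**Ordinary Controllers Are Dense** Let $\theta\in\mathcal M$, with $P_0,\dots,P_t$ invertible. Add $s[AP_t^{-1}\ \ 0\ \ I]$ to $W_t$ and apply $\pi$. The added matrix satisfies the constraint at time $t$. So the new $P_{t+1}$ is an invertible matrix times $P_{t+1}+sI$, and is invertible for small $s\ne0$. Earlier matrices are unchanged, and the new point tends to $\theta$ as $s\to0$. Induction on $t$ proves density.

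For an ordinary point of $\mathcal M$ we also have $P_{t+1}^{-1}W_t=[(A-K_tH)P_t^{-1}\ \ K_t\ \ I]$, and therefore

$$\|P_{t+1}^{-1}\|\le\|A-K_tH\|\,\|P_t^{-1}\|+\|K_t\|+1.\tag{7}$$

Thus $\max_t\|K_t\|\to\infty$ along any sequence of ordinary points whose limit is not ordinary.

**Sublevel Sets Are Compact** We first show that $\mathbb E[v_tv_t^\top]\succ0$ for $1\le t\le T-1$, at every point of $\mathcal M$.

Suppose that $a^\top v_{t+1}=0$ almost surely. The noises $\omega_t$ and $\eta_t$ have positive definite covariances and are uncorrelated with all other contributions to Eq. 4. Hence $a^\top G_t=0$ and $a^\top P_{t+1}=0$, and then $a^\top F_tv_t=0$ almost surely. For $t=0$, Eq. 5 gives $a^\top F_0=0$. For $t\ge1$, the induction hypothesis gives $a^\top F_t=0$. So $a^\top W_t=0$, and $a=0$.

Now fix a sublevel set of $C$ in $\mathcal M$. On it, the $W_t$ are bounded, and so are the terms $\operatorname{tr}(R_tN_t\mathbb E[v_tv_t^\top]N_t^\top)$. This bounds $N_0$, by the definition of $\mathcal E$.

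Suppose that $N_0,\dots,N_{t-1}$ are bounded. The matrix $\mathbb E[v_tv_t^\top]$ is a continuous, positive definite function of these matrices and of the $W_s$, which range within a compact set. It is therefore uniformly positive definite, and $N_t$ is bounded. By induction the sublevel set is compact. Together with density, this gives

$$\min_{\theta\in\mathcal M}C(\theta)=C_*.\tag{8}$$

### 3.2 Iterative Algorithm and Monotonic Convergence to a Global Minimizer

Let $S_t$ be the second-moment matrix of $(x_t,v_t)$. Define the stage cost $\ell_t=\mathbb E[u_t^\top R_tu_t+x_{t+1}^\top Q_{t+1}x_{t+1}]$, with $\mathbb E[x_0^\top Q_0x_0]$ added to $\ell_0$. As in [2, 3], the moments close:

$$S_{t+1}=\Phi_t(S_t),\qquad C=\sum_{t=0}^{T-1}\ell_t(S_t).$$

The affine maps $\Phi_t$ and $\ell_t$ depend on the controller only through $W_t$ and $N_t$, and they are polynomials of degree at most four in these matrices.

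**The Global Pass** At resolution $n$, we use gains whose entries lie in $n^{-1}\mathbb Z\cap[-n,n]$. We maintain a list of partial gain sequences, each with its exact moment matrix and accumulated cost. Starting from the empty sequence, do the following for $t=0,\dots,T-2$.

1. Extend every listed sequence by every grid pair $(L_t,K_t)$.
2. Discard the extensions whose $S_{t+1}$ has an entry outside $[-n,n]$.
3. Partition this box of moment matrices into cubes of side $1/n$, and keep one cheapest sequence in each occupied cube.

Finally, append every grid value of $L_{T-1}$ and return a cheapest complete sequence. Denote its cost by $\hat C_n$, with $\hat C_n=\infty$ if the list is empty. The pass takes $T(n+1)^{O(m(m+k+p))}$ operations.

To analyze it, fix any gains $(L,K)$ with entries in $[-n,n]$. Let $\Phi'_t,\ell'_t$ belong to these gains rounded to the grid, and set $S'_0=S_0$. Given a listed sequence with moment $S'_t$, append the rounded gains of time $t$. If the result is not discarded, pass to the sequence kept in its cube, and call that sequence's moment $S'_{t+1}$. This switch does not increase the accumulated cost. So, provided no discard occurs,

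$$\|S'_{t+1}-\Phi'_t(S'_t)\|\le\frac{2m}{n},\qquad \hat C_n\le\sum_t\ell'_t(S'_t).\tag{9}$$

By continuity and induction on $t$, no discard occurs for large $n$, and $S'_t\to S_t$. Hence $\limsup_n\hat C_n\le C(L,K)$ for all gains, which gives

$$\hat C_n\to C_*.\tag{10}$$

**Algorithm 1.** Fix $\mu>0$ and an initial step size $h>0$. Normalize the initial gains to obtain $\theta_1\in\mathcal M$. Iteration $j$ starts from $\theta=\theta_j$ and produces $\theta_{j+1}$ in three steps.

1. *Gradient step.* Let $g_j=\nabla f(\theta)$. If $\theta-hg_j\in\mathcal U$ and $f(\theta-hg_j)\le f(\theta)-\frac h2\|g_j\|^2$, replace $\theta$ by $\pi(\theta-hg_j)$. Otherwise halve $h$.
2. *Control and filter passes.* If $\theta$ is ordinary, apply one control pass and one filter pass to its gains, and normalize the result to $\theta'$. Adopt $\theta'$ if $C(\theta')\le C(\theta)-\mu\|\theta'-\theta\|^2$.
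3. *Global pass (optional).* Run the global pass at resolution $j$. Adopt its normalized output if $\hat C_j<C(\theta)-1/j$.

We count arithmetic operations, comparisons and square roots. With reverse-mode differentiation, Steps 1 and 2 take $T\cdot\mathrm{poly}(m,k,p)$ operations.

**Convergence of the Costs** No step increases the cost. So the iterates stay in the compact set $\mathcal S=\{\theta\in\mathcal M:C(\theta)\le C(\theta_1)\}$, and $C(\theta_j)$ decreases to a limit $C_\infty$. Put $e_j=C(\theta_j)-C_\infty$.

A closed neighborhood of $\mathcal S$ of some fixed radius lies in $\mathcal U$. On it, $\nabla f$, $\nabla^2f$ and the derivative of $\pi$ are bounded. By Taylor's theorem, the test in Step 1 succeeds throughout $\mathcal S$ once $h$ is small enough. Thus $h$ is eventually constant, and for large $j$

$$e_j-e_{j+1}\ge\tfrac h2\|g_j\|^2.\tag{11}$$

In particular, $g_j\to0$.

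We use Łojasiewicz's inequality [10]: if $f$ is real analytic near $\bar\theta$, there are $c>0$ and $a\in(0,1)$ such that $\|\nabla f(\theta)\|\ge c|f(\theta)-f(\bar\theta)|^a$ near $\bar\theta$. Cover the compact set $\{\theta\in\mathcal S:C(\theta)=C_\infty\}$ by finitely many such neighborhoods. This set contains all accumulation points of the iterates, so they eventually lie in the cover. Eq. 11 then gives $c'>0$ and $a\in(\frac12,1)$ such that $e_j-e_{j+1}\ge c'e_j^{2a}$ for large $j$.

As long as $e_{j+1}>0$, convexity of $e\mapsto e^{1-2a}$ yields $e_{j+1}^{1-2a}-e_j^{1-2a}\ge(2a-1)c'$. Therefore

$$e_j=O(j^{-1-\gamma}),\qquad\gamma=\frac{2-2a}{2a-1}>0.\tag{12}$$

**Convergence of the Iterates** An adoption in Step 3 of iteration $j$ requires $e_j>1/j$. By Eq. 12, this happens only finitely often. For large $j$, Eq. 11 and the test in Step 2 therefore give $\|\theta_{j+1}-\theta_j\|=O(\sqrt{e_j-e_{j+1}})$. By the Cauchy–Schwarz inequality,

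$$\sum_{j=n}^{2n-1}\|\theta_{j+1}-\theta_j\|=O(\sqrt{ne_n})=O(n^{-\gamma/2}).$$

Summing over dyadic blocks shows that $\theta_j$ converges, at this rate, to some $\theta_\infty\in\mathcal M$. The limit is critical because $g_j\to0$. If Step 3 is used, then $C(\theta_{j+1})\le\hat C_j+1/j$, so Eqs. 8 and 10 give $C(\theta_\infty)=C_*$. Together with Eqs. 6 and 7, this establishes the main result.

**Theorem 1.** *Under Assumption A, for any initial gains and any initial distribution with finite second moments, the costs of Algorithm 1 are non-increasing and its iterates converge to a point $\theta_\infty\in\mathcal M$. For some $\gamma>0$,*

$$\|\theta_j-\theta_\infty\|=O(j^{-\gamma/2}),\qquad C(\theta_j)-C(\theta_\infty)=O(j^{-1-\gamma}),$$

*where $\gamma$ and the constants may depend on the problem and the run. Moreover:*

1. *The limit is critical, with or without global passes.*
2. *With global passes, the limit is a global minimizer: $C(\theta_\infty)=C_*$.*
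3. *If the limit is ordinary, the gains converge to a critical point of Eq. 3, which is globally optimal when global passes are used. Otherwise, $\theta_\infty$ is a limit of ordinary controllers with $\max_t\|K_t\|\to\infty$.*

### 3.3 Polynomial Complexity in Fixed Dimension and Hardness in General

Eq. 10 does not say how fine the global pass must be. The optimum may lie at infinite gain, and the bound in Eq. 7 can grow exponentially with time. The next theorem shows that, under Assumption B, polynomial gains and polynomial resolution suffice.

**Theorem 2.** *Let Assumption B hold and let $0<\varepsilon\le1$.*

1. *There are gains with $C(L,K)\le(1+\varepsilon)C_*$ such that, for all $t$,*
$$\|L_t\|\le\kappa^{O(1)},\qquad\|K_t\|,\ (\mathbb E|z_t|^2)^{1/2}\le\kappa^{O(m^2)}(T/\varepsilon)^m.$$
2. *There is an absolute constant $b$ such that every global pass with $n\ge(\kappa T/\varepsilon)^{bm^2}$ returns gains of cost at most $(1+\varepsilon)C_*$.*
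3. *From any initial gains, Algorithm 1 with global passes reaches cost at most $(1+\varepsilon)C_*$ within $(\kappa T/\varepsilon)^{O(m^3(m+k+p))}$ operations.*

The proof is in Appendices A.1–A.3. The exponent must depend on the dimensions, in the following sense.

**Theorem 3.** *Unless P = NP, no polynomial-time algorithm returns gains whose cost is within a constant factor of $C_*$. This holds even for rational instances satisfying Assumption B with $T=3$, $A=H=I$, no multiplicative observation noise, and $\kappa\le m^{O(1)}$.*

The proof is in Appendix A.4.

## 4 Examples

Take $m=k=p=1$ and $T=2$, with no multiplicative noise. Set $A,B,H,Q_t,R_t,\Sigma_\xi,\Sigma_\omega,\Sigma_\eta$ all equal to $1$. Let $x_0$ have mean $\nu$ and variance $1$, and let $z_0=\nu$. Assumption B holds.

Write $s=\nu(1+L_0)$, $K=K_0$ and $L=L_1$. Then $\mathbb E x_1^2=s^2+2$, $\mathbb E x_1z_1=s^2+K$ and $\mathbb E z_1^2=s^2+2K^2+1$. It follows that

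$$C=\nu^2+\tfrac{23}{4}+(s-\nu)^2+2s^2+2Ls^2+2L^2(s^2+1)+\left(2LK+\tfrac12\right)^2.$$

One iteration of the original LCO algorithm performs, in order,

$$s\leftarrow\frac{\nu}{3+2L+2L^2},\qquad L\leftarrow-\frac{s^2+K}{2(s^2+2K^2+1)},\qquad K\leftarrow-\frac1{4L},\tag{13}$$

provided that the updated $L$ is nonzero.

**No Critical Point Is as Good as the Initial Gains** For $\nu=0$, the cost is $C=\frac{23}4+2L^2+(2LK+\frac12)^2$. If $L\ne0$, then $\partial_KC=0$ forces $2LK+\frac12=0$, and then $\partial_LC=4L\ne0$. So every critical point has $L=0$ and cost $6$.

The gains $(L,K)=(-\frac14,1)$ have cost $47/8<6$. From this initialization, no algorithm can satisfy the conclusion of [3, Theorem 1]. LCO itself performs $K\leftarrow K+1/(2K)$ and diverges from every $K\ne0$. The infimum $23/4$ is attained by the generalized controller $v_1=y_0-v_0$, $u_1=-v_1/4$, which has $P_1=0$.

**Divergence Although Optimal Gains Exist** Let $\nu=1$, and start from any $K<-1$ and any control gains. In Eq. 13 we have $0<s\le2/5$, then $L>0$, and $K$ changes by

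$$-\frac{1+s^2+2|K|s^2}{2(|K|-s^2)}\le-\frac1{2|K|}.$$

Hence $K\to-\infty$, $L\to0$, $s\to1/3$ and $C\to89/12$.

Any critical point with $L=0$ has $s=1/3$ and cost $23/3$. A critical point with $L\ne0$ has $LK=-1/4$ and $L=-s^2/(2s^2+2)$, where $s$ is a critical point of

$$\phi(s)=\tfrac{27}4+(s-1)^2+2s^2-\frac{s^4}{2(s^2+1)}.$$

Since $\phi''\ge19/4$ and $\phi'(0)\ne0$, there is exactly one such point. It is a global minimizer because $C\ge\phi(s)$, and its cost is at most $\phi(1/3)=89/12-1/180$. Thus, on an open set of initial gains, LCO diverges and its limiting cost is not even a critical value.

## 5 Conclusions

Under internal noise, a decreasing cost does not make the control and filter gains converge. Under Assumption A, completing the gain space restores both the existence of an optimum and the convergence of descent, and a global pass makes the limit globally optimal. Under Assumption B, the optimum can be approximated in time polynomial in $T$, $1/\varepsilon$ and $\kappa$ for fixed dimensions. Approximation in unrestricted dimension is NP-hard.

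**Limitations and Future Work** The guarantees concern a modified algorithm. The LCO passes are kept as inexpensive improvement steps, but convergence is enforced by Step 1 and global optimality by Step 3. The exponent in Theorem 2 is large, and we make no claim about practical speed. Singular internal-noise covariances and nonlinear policies are not covered. We also leave open whether ordinary optimal gains exist for generic data.

## A Appendix: Supplementary Theoretical Material

Assumption B is in force in A.1–A.3.

### A.1 Stability of the Second-Order Moments

**Lemma 1.** *Let $\beta\ge\kappa$ and $0<\delta\le1$. Suppose that a generalized controller has matrices of norm at most $\beta$, and that $\beta^{-1}I\preceq S_t\preceq\beta I$ for $1\le t\le T-1$. Let $\Phi'_t,\ell'_t$ belong to a second controller whose matrices differ from those of the first by at most $\delta$ in norm. Let $S'_0=S_0$, and let $S'_{t+1}\succeq0$ satisfy $\|S'_{t+1}-\Phi'_t(S'_t)\|\le\delta$. Then, with $\lambda=1+\beta^{O(1)}\delta$, for as long as the sequence is defined,*

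$$S'_t\preceq\lambda^tS_t,\qquad\Phi'_t(S'_t)\preceq\lambda^{t+1}S_{t+1},\qquad\ell'_t(S'_t)\le\lambda^{t+1}\ell_t(S_t).$$

*Proof.* The maps have bounded degree in the controller matrices. Hence $\|\Phi'_t(S_t)-S_{t+1}\|$ and $|\ell'_t(S_t)-\ell_t(S_t)|$ are at most $\beta^{O(1)}\delta$. Also $S_{t+1}\succeq\beta^{-1}I$ and $\ell_t(S_t)\ge\operatorname{tr}(Q_{t+1}\Sigma_\xi)\ge\kappa^{-2}$. We can therefore choose $\lambda$ as stated so that

$$\Phi'_t(S_t)+\delta I\preceq\lambda S_{t+1},\qquad\ell'_t(S_t)\le\lambda\ell_t(S_t).$$

Each of $\Phi'_t,\ell'_t$ is a linear map preserving positive semidefiniteness, plus a positive semidefinite constant. So $S'_t\preceq\lambda^tS_t$ implies $\Phi'_t(S'_t)\preceq\lambda^t\Phi'_t(S_t)$ and $\ell'_t(S'_t)\le\lambda^t\ell'_t(S_t)$. The claims follow by induction. ∎

### A.2 A Small Invertible Solution of the Observer Equation

**Lemma 2.** *For $0<\delta\le1$, there are matrices $F^\circ,G^\circ,P^\circ$ of norm at most $\delta$ such that*

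$$F^\circ P^\circ+G^\circ H=P^\circ A,\qquad\|(P^\circ)^{-1}\|\le\kappa^{O(m)}\delta^{-m}.$$

*Proof.* Define

$$q(x)=\inf\sum_{i\ge1}\delta^{2i}\left(|Ha_i|^2+|a_{i-1}-Aa_i|^2\right),$$

where the infimum is over finitely supported sequences $(a_i)_{i\ge0}$ in $\mathbb R^m$ with $a_0=x$. As a partial infimum of a nonnegative quadratic form, $q$ is a nonnegative quadratic form. Write $q(x)=|P^\circ x|^2$.

The sequence $(x,0,0,\dots)$ shows that $\|P^\circ\|\le\delta$. Prepending $Ax$ to a sequence that starts at $x$ gives

$$|P^\circ Ax|^2\le\delta^2\left(|P^\circ x|^2+|Hx|^2\right).$$

Thus $(P^\circ x,Hx)\mapsto P^\circ Ax$ is a well-defined linear map of norm at most $\delta$. Extending it by zero on the orthogonal complement of its domain gives $[F^\circ\ \ G^\circ]$.

For the inverse bound, take any admissible sequence and put $r=\max_{1\le i\le m}(|Ha_i|+|a_{i-1}-Aa_i|)$. Then $|a_{m-l}-A^la_m|\le\kappa^{O(m)}r$ for $0\le l\le m$. Hence $|HA^la_m|\le\kappa^{O(m)}r$ for $l<m$. Since $\|\mathcal O^{-1}\|\le\kappa$, it follows that $|a_m|$, and then $|x|$, is at most $\kappa^{O(m)}r$. The sum defining $q$ is at least $\delta^{2m}r^2/2$, which proves the bound. ∎

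### A.3 Proof of Theorem 2

We perturb an optimal generalized controller until every $P_t$ dominates the same matrix $P^\circ$. Observability confines each correction to $m$ time steps, so the corrections do not accumulate.

**(1) A well-conditioned optimum.** Take a minimizer in Eq. 8. By Sec. 3.1, we can change coordinates so that $\mathbb E[v_tv_t^\top]=I$ for $1\le t\le T-1$. The bounds on $C_*$ and $S_0$ imply that $\mathbb E|x_t|^2$, $\mathbb E|u_t|^2$ and $\mathbb E|y_t|^2$ are at most $\kappa^{O(1)}$.

All controller matrices now have norm at most $\kappa^{O(1)}$:

- For $G_t$ and $P_{t+1}$, use $G_t\Sigma_\omega G_t^\top+P_{t+1}\Sigma_\eta P_{t+1}^\top\preceq I$.
- For $N_t$ and $F_t$ with $t\ge1$, use $N_tv_t=u_t$ and $F_tv_t=v_{t+1}-G_ty_t-P_{t+1}(Bu_t+\eta_t)$.
- For $t=0$, use $F_0=P_1A-G_0H$ and the bound on the pseudoinverse of $\mathbb E[z_0z_0^\top]$.

For $t\ge1$, let $r$ be the $L^2$ norm of $a^\top x_t+a'^\top v_t$. The independent term $\xi_{t-1}$ gives $|a|\le\kappa^{1/2}r$. The triangle inequality gives $|a'|\le r+\kappa^{O(1)}|a|$. Hence $S_t\succeq\kappa^{-O(1)}I$, and Lemma 1 applies to this controller with $\beta=\kappa^{O(1)}$.

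**(2) Local corrections.** Define

$$J_i=\mathcal O^{-1}(HA^i)^\top,\qquad V_i=\sum_{l=i}^{m-1}J_lHA^{l-i}.$$

These matrices have norm at most $\kappa^{O(m)}$ and satisfy

$$V_0=I,\qquad V_m=0,\qquad V_i=J_iH+V_{i+1}A\quad(0\le i<m).\tag{14}$$

Take $F^\circ,G^\circ,P^\circ$ from Lemma 2. We modify the controller in rounds $t=0,\dots,T-2$, maintaining the following invariant. Before round $t$, Eq. 5 holds at all times, and $|P_sx|\ge|P^\circ x|$ for all $x$ and all $s\le t$. This is true initially, since $P_0=I$.

In round $t$, take a polar decomposition $P_{t+1}(P^\circ)^{-1}=UZ$, with $U$ orthogonal and $Z\succeq0$. Add to $W_t$ the matrix

$$U\,[\,F^\circ P^\circ P_t^{-1}\quad G^\circ\quad P^\circ\,].$$

Each block has norm at most $\delta$, because $\|P^\circ P_t^{-1}\|\le1$. By Lemma 2, Eq. 5 still holds at time $t$. The new $P_{t+1}$ equals $U(Z+I)P^\circ$, so $|P_{t+1}x|\ge|P^\circ x|$ for all $x$.

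We have changed $P_{t+1}$ by $\Delta_0=UP^\circ$, and must restore the later constraints. For $i=0,\dots,m-1$, as long as $s=t+1+i\le T-2$, set

$$\Delta_{i+1}=F_s\Delta_i,\qquad G_s\leftarrow G_s-\Delta_{i+1}J_i,\qquad P_{s+1}\leftarrow P_{s+1}+\Delta_{i+1}V_{i+1}.$$

By Eq. 14, the net change in $F_sP_s+G_sH-P_{s+1}A$ is $\Delta_{i+1}(V_i-J_iH-V_{i+1}A)=0$. Since $V_m=0$, no further constraint is affected. This restores the invariant.

The matrices $F_s$ with $s>t$ still have their original values in round $t$, so $\|\Delta_i\|\le\kappa^{O(m)}\delta$. Each matrix is changed in at most $m+1$ rounds. Its total change is therefore at most $\kappa^{O(m)}\delta$.

**(3) Bounded gains.** Choose $\delta=\varepsilon/(T\kappa^{b'm})$, with $b'$ a large absolute constant. Apply Lemma 1 to the exact moments of the modified controller. It gives $\lambda\le1+\varepsilon/(2T)$, so $\lambda^T\le1+\varepsilon$. The modified controller thus has cost at most $(1+\varepsilon)C_*$, and $\mathbb E[v_tv_t^\top]\preceq2I$ for $t\ge1$. It is ordinary, with

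$$\|P_t^{-1}\|\le\|(P^\circ)^{-1}\|\le\kappa^{O(m^2)}(T/\varepsilon)^m.$$

Eq. 6 and $z_t=P_t^{-1}v_t$ now give part 1.

**(4) The global pass.** Take the gains of part 1 with accuracy $\varepsilon/3$, written with $P_t=I$. Their moments satisfy $S_t\succeq\operatorname{diag}(\Sigma_\xi,\Sigma_\eta)\succeq\kappa^{-1}I$ for $t\ge1$. So Lemma 1 applies with $\beta=(\kappa T/\varepsilon)^{O(m^2)}$.

Apply it to the sequence $S'_t$ of Eq. 9, with $\delta=\kappa^{O(1)}/n$. For $n\ge(\kappa T/\varepsilon)^{bm^2}$ and $b$ large enough, we have $\lambda^T\le1+\varepsilon/3$ and $n\ge2\beta$. By induction on $t$, $0\preceq\Phi'_t(S'_t)\preceq2\beta I$, so no discard occurs. Eq. 9 then gives

$$\hat C_n\le(1+\varepsilon/3)^2C_*\le(1+\varepsilon)C_*,$$

which is part 2.

Finally, $C(\theta_{j+1})\le\hat C_j+1/j$ and $C_*\ge\kappa^{-2}$. By part 2 with accuracy $\varepsilon/2$, it suffices to run $(\kappa T/\varepsilon)^{O(m^2)}$ iterations. Iteration $j$ takes $T(j+1)^{O(m(m+k+p))}$ operations, and summing gives part 3. ∎

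### A.4 Proof of Theorem 3

We use the following result of [14], in the form employed in [15] for lattice problems and linear systems. For every constant $c>1$, given a set system and an integer $r\ge1$, it is NP-hard to distinguish between two cases:

- at most $r$ of the sets cover every element exactly once;
- every cover uses at least $cr$ sets.

Let $E\in\{0,1\}^{d\times n}$ be the element–set incidence matrix. We may assume that a cover exists. Let $\tau\le n$ be the smallest size of a cover.

**(1) The instance.** Write the state as $x=(x',x'')\in\mathbb R^d\times\mathbb R^n$ and the control as $u=(u',u'')\in\mathbb R^n\times\mathbb R^n$, so that $m=d+n$. Take Gaussian noises, $T=3$, $A=H=I$, $B=\operatorname{diag}(E,I)$ and no matrices $D_i$. With $\mathbf e_i$ the standard basis of $\mathbb R^n$, set

$$C_iu=(0,u'_i\mathbf e_i)\quad(1\le i\le n),\qquad x_0=z_0=(-2n\mathbf 1,0).$$

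Let $\Sigma_\omega=I$, and let $\Sigma_\xi$, $\Sigma_\eta$ and $R_t$ equal $\sigma I$. Let the total state penalty be $|x'_1|^2+|x''_3|^2+\sigma\sum_t|x_t|^2$. Here $\sigma=m^{-b''}$, for a sufficiently large absolute integer $b''$. Zero gains have cost $m^{O(1)}$, so Assumption B holds with $\kappa\le m^{O(1)}$.

**(2) Every pair of gains costs at least $\tau/2$.** The vector $a=u'_0$ is deterministic, and $\mathbb E x'_1=Ea-2n\mathbf 1$.

Fix $i$. Let $w$ be the $i$-th coordinate of $x''_3$, and let $\omega$ be the sensory noise on that state coordinate at time $1$. The control $u_1$ is independent of $(\alpha_0^i,\omega)$. The control $u_2$ depends on this pair only through $a_i\alpha_0^i+\omega$, and does so linearly. Later multiplicative noise terms are uncorrelated with the pair. Hence, for some entry $g$ of $L_2K_1$,

$$\mathbb E[w\alpha_0^i]=a_i(1+g),\qquad\mathbb E[w\omega]=g.$$

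Bessel's inequality gives $\mathbb E w^2\ge a_i^2(1+g)^2+g^2\ge a_i^2/(1+a_i^2)$. Therefore

$$C\ge|Ea-2n\mathbf 1|^2+\sum_{i=1}^n\frac{a_i^2}{1+a_i^2}.$$

If some coordinate of $Ea$ is less than $n$, then $C\ge n^2\ge\tau$. Otherwise the sets with $a_i\ge1$ form a cover, and $C\ge\tau/2$.

**(3) An exact cover of size at most $r$ gives cost at most $2r$.** Let $\chi\in\{0,1\}^n$ be its indicator. Choose $L_0$ with entries in $\{0,-1\}$ so that $u_0=(2n\chi,0)$. Set

$$K_0=0,\qquad L_1=0,\qquad K_1=\operatorname{diag}(0,\chi),\qquad L_2(z',z'')=(0,-z'').$$

At $\sigma=0$ we have $x'_1=0$. The vector $x''_3$ is the negative sensory noise on the selected coordinates and is zero elsewhere. The cost is then at most $r$. For these fixed gains, the cost is a quadratic polynomial in $\sigma$ with coefficients of size $m^{O(1)}$. For $b''$ large enough, it is at most $r+1\le2r$.

The two cases thus give $C_*\le2r$ and $C_*\ge cr/2$, respectively. The cost of rational gains can be evaluated in polynomial time, so any approximation factor below $c/4$ distinguishes the cases. Since $c$ is arbitrary, the theorem follows. ∎
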